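# The optimal remainder in the i.i.d. representation of the copula under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabhi and Bouezmarni approximate an empirical copula of a right-censored lifetime and an uncensored covariate by an average of i.i.d. terms, with a remainder of order $n^{-3/4}$ up to logarithms. We find the best possible order in probability of this remainder on the whole unit square. We assume continuous distributions, a follow-up that covers the support of the lifetime, and Segers' bounds on the second derivatives of the copula. The tail of the censoring distribution is otherwise arbitrary. The order is an explicit sequence $\rho_n$. Their estimator attains it, and no estimator with the same linear term does better in the minimax sense. In the Koziol–Green model with censoring proportion $p$, the order is $n^{-3/4}(\log n)^{1/2}$ if $p<1/4$, gains a factor $(\log\log n)^{1/4}$ if $p=1/4$, and is $n^{-(1-p)}$ if $p>1/4$.

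**Key words:** Bahadur–Kiefer remainder; empirical copula; Kaplan–Meier estimator; minimax lower bound; right censored data

## 1 Introduction

An i.i.d. representation writes the error of an estimator as an average plus a remainder. When the estimator is smoothed afterwards, the size of the remainder determines what can be deduced about the smoothed version. For boundary kernels, that size is needed up to the edge of the support.

For complete data, the subject begins with Bahadur (1966). Kiefer (1970) showed that the remainder of the uniform quantile process has order $n^{-3/4}(\log n)^{1/2}$ in probability. Stute (1984) stated a representation of the empirical copula, and Segers (2012) proved it on the whole unit square under conditions that allow unbounded densities.

For right censored data, Lo & Singh (1986) and Beirlant & Einmahl (1990) treated Kaplan–Meier quantiles on fixed intervals that end before the follow-up does. Stute (1994) and Csörgő (1996) approximated the Kaplan–Meier estimator on increasing intervals. Gill (1983), Ying (1989) and Chen & Lo (1997) studied its first-order behavior on the whole line. Representations with covariates were obtained under integrability conditions by Stute (1996) and Sánchez Sellero et al. (2005). Gribkova & Lopez (2015) proved weak convergence of censored copula estimators.

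Rabhi & Bouezmarni (RB below) study a copula estimator that is hybrid in the sense of Segers (2015). They state a representation for $0<u,v<1$ with remainder $\mathcal O(n^{-3/4}(\log n)^{\alpha^*})$, and use it at the edge $v=1$ to treat a boundary-corrected density estimator. Their hypotheses on the margins concern a compact range of quantiles, and they impose no condition on the tail of the censoring.

In this paper we determine how small the remainder can be on the whole square. We prove an upper bound for the RB estimator. We also prove a lower bound for arbitrary estimators, with the linear term of RB kept fixed. The two agree up to constants for every continuous censoring distribution whose follow-up covers the support of the lifetime. Under our assumptions, the rate stated by RB holds on the whole square if and only if the survival function of the lifetime is at most the *cube* of that of the censoring variable, up to logarithmic factors. To our knowledge, the two bounds and this threshold are new.

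The cube has a simple explanation. Consider a time at which the survival probability is $t$ and $m$ subjects are at risk. The Kaplan–Meier quantile is off by about $t/\sqrt m$ on the probability scale. A window of that length holds about $\sqrt m$ deaths, each of weight $t/m$, and their covariates produce a fluctuation $tm^{-3/4}$. If $g$ is the probability of being still uncensored, then $m=ntg$ and the fluctuation equals $n^{-3/4}(t/g^3)^{1/4}$.

Section 2 gives the estimators and the results. The proofs are in the appendix. They use the martingale method of Gill (1983) and Akritas (2000), and the classical two-point and $\chi^2$-mixture arguments (see Tsybakov (2009)).

## 2 Estimators and main results

Let the covariate $X$ and the lifetime $Y>0$ have joint distribution $F$, margins $F_1,F_2$ and copula $\mathbb C$. Let $C>0$ be a censoring variable with distribution $G$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathrm I(Y\le C)$. Write $L(z)=P[Z\le z]$, $L_0(z)=P[Z\le z,\delta=0]$ and $\overline G=1-G$, and similarly for other distributions. Let $\tau\le\infty$ be the right endpoint of $F_2$.

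**(A1)** $Y$ and $C$ are independent, and $P[\delta=1|X,Y]=P[\delta=1|Y]$. The functions $F_1,F_2,G$ are continuous. On $[0,\tau)$, $F_2$ is strictly increasing and $G<1$.

**(A2)** $\mathbb C$ is twice continuously differentiable on $(0,1)^2$ and, for a constant $A$,
$$|\ddot{\mathbb C}_{kl}(u_1,u_2)|\le A\min\Big\{\frac1{u_k(1-u_k)},\frac1{u_l(1-u_l)}\Big\},\qquad k,l\in\{1,2\}.$$

The bound in (A2) is that of Condition 4.1 in Segers (2012). It holds for copulas with bounded continuous second derivatives, and for nondegenerate Gaussian copulas.

The estimators in RB are
$$\widehat F(x,y)=\frac1n\sum_{i=1}^n\frac{\delta_i\,\mathrm I(X_i\le x,Z_i\le y)}{1-\widehat G(Z_i^-)},\qquad \widehat{\mathbb C}(u,v)=\widehat F\big(\widehat F_1^{-1}(u),\widehat F_2^{-1}(v)\big).\tag{1}$$
Here $\widehat G$ is the Kaplan–Meier estimator of $G$, $\widehat F_1$ is the empirical distribution of the $X_i$, $\widehat F_2=\widehat F(\infty,\cdot)$, and $\inf\emptyset=\infty$. The linear terms are
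$$\chi_i(x,y)=\frac{\delta_i\mathrm I(X_i\le x,Z_i\le y)}{\overline G(Z_i)}-F(x,y)+\iint_{x'\le x,\,s\le y}\Big[\frac{\mathrm I(Z_i\le s,\delta_i=0)}{\overline L(Z_i)}-\int_0^{s\wedge Z_i}\frac{\mathrm dL_0}{\overline L^2}\Big]\mathrm dF(x',s)\tag{2}$$
and, with $x=F_1^{-1}(u)$ and $y=F_2^{-1}(v)$,
$$\chi_i^*(u,v)=\chi_i(x,y)-\dot{\mathbb C}_1(u,v)\{\mathrm I(X_i\le x)-u\}-\dot{\mathbb C}_2(u,v)\chi_i(\infty,y).\tag{3}$$
These are the terms in displays (4) and (7) of RB. The bracket in their (4) is printed with the opposite sign; the sign in (2) is the one given by their (16).

For a law $P$ of $(X,Y,C)$, put
$$\Theta_P=\mathbb C+\frac1n\sum_{i=1}^n\chi_i^*,\qquad r_n^*=\widehat{\mathbb C}-\Theta_P,\qquad r_n=\widehat F-F-\frac1n\sum_{i=1}^n\chi_i .$$
We write $\|\cdot\|$ for the supremum norm over $(0,1)^2$.

To define the rate, let $y_j$ be the solution of $\overline L(y_j)=2^{-j}$ and let $t_j=\overline F_2(y_j)$, for $j\ge0$. For $0\le j\le J=\lfloor\log_2n\rfloor$, set
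$$m_j=n2^{-j},\qquad \ell_j=1+\log m_j,\qquad a_j=t_j\,m_j^{-3/4}\ell_j^{1/2},\qquad \bar a=\max_j a_j .$$
Let $\rho_n$ be the unique positive solution of
$$\sum_{j=0}^J\exp\{-(\rho_n/a_j)^4\}=e^{-1}.\tag{4}$$
From (4) and the inequality $e^{-x}\le1/(ex)$,
$$\bar a\le\rho_n\le\bar a\,\{1+\log(J+1)\}^{1/4},\qquad \rho_n^4\le\sum_ja_j^4.\tag{5}$$

We start with the bivariate distribution.

**Proposition 1** *Under (A1), there is an absolute constant $K$ such that, for all $n\ge1$ and $z\ge3$,*
$$P\Big[\sup_{x,y}|r_n(x,y)|>z\bar a\Big]\le K(\log z)^4/z .$$

**Theorem 1** *Assume (A1) and (A2). There is a constant $K$, depending only on $A$, such that the following hold.*

1. *For all $n\ge1$ and $z\ge3$,*
$$P\big[\|r_n^*\|>z\rho_n\big]\le K(\log z)^4/z .$$
*Moreover, $\|r_n^*\|=\mathcal O(\rho_n(\log n)^6)$ a.s.*
2. *For all $n\ge1$ and $\lambda\ge1$, $P\big[\|r_n^*\|\ge t_J/(K\lambda^2)\big]\ge1-22e^{-\lambda}$.*

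For the lower bound, fix $F_1,F_2,G$ as in (A1). Let $P_0$ be the law under which $X,Y,C$ are independent with these distributions. Let $\mathcal P$ be the class of laws such that:

- $C$ is independent of $(X,Y)$, and $X$ and $C$ have distributions $F_1$ and $G$;
- the copula satisfies (A2) with $A=1$, and its density lies in $[1/2,3/2]$;
- the distribution of $Y$ has a density in $[1/2,3/2]$ with respect to $F_2$, and agrees with $F_2$ at every $y_j$.

All laws in $\mathcal P$ have the same $\rho_n$, and Theorem 1 holds uniformly over $\mathcal P$.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $F_1,F_2,G$ as in (A1) and all $n\ge1$, the following hold.*

1. *Every estimator $\widetilde{\mathbb C}$, which may depend on $F_1,F_2,G$, satisfies*
$$\sup_{P\in\mathcal P}P\big[\|\widetilde{\mathbb C}-\Theta_P\|\ge c\rho_n\big]\ge1/10 .$$
2. *The estimator (1) satisfies $P_0\big[\|r_n^*\|\ge c\rho_n\big]\ge c$.*

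Thus $\rho_n$ is the minimax order of the remainder over $\mathcal P$. It is also the exact order for the RB estimator at the fixed law $P_0$.

**Corollary 1** *Let $\overline G=\overline F_2^{\,\beta}$ with $\beta>0$, as in Koziol & Green (1976), so that the censoring proportion is $\beta/(1+\beta)$. Then*
$$\rho_n\asymp\begin{cases}n^{-3/4}(\log n)^{1/2},&\beta<1/3,\\ n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4},&\beta=1/3,\\ n^{-1/(1+\beta)},&\beta>1/3.\end{cases}$$

**Corollary 2** *Fix a law satisfying (A1) and (A2).*

1. *$\|r_n^*\|=\mathcal O(n^{-3/4}(\log n)^{\alpha^*})$ for some $\alpha^*$, almost surely or in probability, if and only if, for some $K$,*
$$\overline F_2\le K\,\overline G^{\,3}\{\log(e/\overline L)\}^K\quad\text{on }[0,\tau).$$
2. *$\|r_n^*\|=o_P(n^{-1/2})$ if and only if $\overline F_2(y)/\overline G(y)\to0$ as $y\uparrow\tau$.*
3. *$\rho_n$ has the complete-data order $n^{-3/4}(\log n)^{1/2}$ if and only if, for some $K$,*
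$$\int_0^\tau\exp\big\{-K\,\overline G^{\,3}/\overline F_2\big\}\,\frac{\mathrm dL}{\overline L}<\infty .$$

**Remark 1**

1. Let $X,Y,C$ be independent exponential variables with rates $1,1,\beta$, where $\beta>1/3$. The smoothness hypotheses of Theorem 1 in RB hold on every compact range of quantiles, but $\|r_n^*\|$ has order $n^{-1/(1+\beta)}$. Their rate therefore cannot be used up to $v=1$ without a tail condition. By Theorem 2, no smoothing or extrapolation of the estimator restores it uniformly over $\mathcal P$.
2. Theorem 2 allows any estimator but keeps the linear term (3). It makes no claim about other linear terms. The exact orders are in probability, and we have not optimized the logarithm in the almost sure bound.

## Appendix: Proofs of main results

Below, $K$ and $c$ are positive constants that may change from line to line. They are absolute, except that they may depend on $A$ in the proof of Theorem 1, and on the law in the proofs of the corollaries.

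Replacing $(X,Y,C)$ by $(F_1(X),F_2(Y),F_2(C))$ leaves $r_n^*$, $\sup|r_n|$ and the $t_j$ unchanged. We therefore take uniform margins, so that $F=\mathbb C$, $S(y):=\overline F_2(y)=1-y$ and $\overline L=S\overline G$. Put $I_j=(y_j,y_{j+1}]$. Both $S$ and $\overline G$ change by a factor of at most 2 on $I_j$. Hence
$$t_{j+1}\ge t_j/2,\qquad t_j\ge2^{-j},\qquad \frac{t_j}{m_j}\le\frac1{n\overline G}\le\frac{2t_j}{m_j}\ \text{ on }I_j.\tag{6}$$

We use Bernstein's inequality for martingales (van de Geer (1995), Lemma 2.1). If $\mathcal M$ starts at 0, has jumps bounded by $b$ and predictable variation at most $\sigma^2$, then
$$P[\sup|\mathcal M|\ge z]\le2\exp\{-z^2/(2\sigma^2+2bz)\}.\tag{7}$$

Let $V(s)=\#\{i:Z_i\ge s\}$, and let $N$ be the counting measure of the uncensored pairs $(X_i,Z_i)$. Use the filtration that reveals $(Z_i,\delta_i,\delta_iX_i)$ at time $Z_i$. By (A1), $P[X\in\mathrm dx,Z\in\mathrm ds,\delta=1]=\overline G(s)F(\mathrm dx,\mathrm ds)$. Therefore
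$$M(\mathrm dx,\mathrm ds)=N(\mathrm dx,\mathrm ds)-V(s)F(\mathrm dx,\mathrm ds)/S(s)$$
is a martingale measure.

There are no ties almost surely, and $\widehat S=1-\widehat F_2$ is the Kaplan–Meier estimator of $S$. Define the predictable process
$$R(s)=\frac{\overline G(s)}{1-\widehat G(s^-)}=\frac{\widehat S(s^-)/S(s)}{V(s)/(n\overline L(s))}\quad\text{for }s\le Z_{(n)}=\max_iZ_i,$$
and $R=0$ afterwards. For a rectangle $Q=(x_1,x_2]\times(s_1,s_2]$ in the unit square, put
$$q_Q(s)=\frac{F(Q\cap\{y>s\})}{S(s)},\qquad h_Q(x,s)=\mathrm I_Q(x,s)-q_Q(s),\qquad \alpha(Q)=\int\frac{h_Q}{n\overline G}\,\mathrm dM .$$
We write $\alpha(x,y)$ for $\alpha((0,x]\times(0,y])$. The first lemma is the martingale representation of Gill (1983) and Akritas (2000), with a covariate.

**Lemma 1** *We have $\alpha(x,y)=n^{-1}\sum_i\chi_i(x,y)$. If $Q\subset\{y\le Z_{(n)}\}$, then*
$$\widehat F(Q)-F(Q)=\int\frac{R\,h_Q}{n\overline G}\,\mathrm dM.\tag{8}$$

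**Proof.** Let $\Phi=Sq_Q$. One observation contributes to $n\alpha(Q)$ the amount
$$\frac{\delta\,\mathrm I_Q(X,Z)}{\overline G(Z)}+\int_0^Z\frac{\mathrm d\Phi}{\overline L}-\frac{\delta\,\Phi(Z)}{\overline L(Z)}+\int_0^Z\frac{\Phi\,\mathrm d(L-L_0)}{\overline L^2}.$$
By partial integration, the first integral equals $\Phi(Z)/\overline L(Z)-F(Q)-\int_0^Z\Phi\,\mathrm dL/\overline L^2$. Fubini's theorem then gives (2).

For (8), consider $s\mapsto\widehat F(Q\cap\{y\le s\})+\widehat S(s)q_Q(s)$. It equals $F(Q)$ at 0 and $\widehat F(Q)$ at $Z_{(n)}$. At an uncensored $Z_i$ it jumps by $h_Q(X_i,Z_i)\widehat S(Z_i^-)/V(Z_i)$. Between jumps, its differential is $-\widehat S(s)\int_xh_Q\,F(\mathrm dx,\mathrm ds)/S(s)$. Since $\widehat S(s^-)/V(s)=R(s)/(n\overline G(s))$, the identity follows. ■

Fix $\lambda\ge1$ and put $b_j=(\lambda\ell_j/m_j)^{1/2}$. The $m_j$ form a geometric sequence, and $t_jb_j^2=\lambda a_j\ell_j^{1/2}m_j^{-1/4}$. Hence
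$$\sum_{i\le j}b_i\le Kb_j\le K\lambda^{1/2},\qquad \sum_{j\le J}t_jb_j^2\le\Big(\sum_{j\le J}t_j^{1/2}b_j\Big)^2\le K\lambda\bar a.\tag{9}$$
Write $p_j(Q)=F(Q\cap\{y\in I_j\})$ and $p_j^+(Q)=F(Q\cap\{y>y_j\})$, so that $p_j\le p_j^+\le t_j$.

**Lemma 2** *Let $j\le J$, and let $H$ be predictable, with $|H|\le1$ and $H=0$ when $V>2n\overline L$. With probability at least $1-e^{-\lambda}/m_j$, all rectangles $Q$ satisfy*
$$\Big|\int_{s\in I_j}\frac{H\,h_Q}{n\overline G}\,\mathrm dM\Big|\le K\Big\{\Big(\sqrt{t_jp_j(Q)}+p_j^+(Q)\Big)b_j+t_jb_j^2\Big\}.\tag{10}$$

**Proof.** By (6), $H/(n\overline G)=(2t_j/m_j)H'$ with $|H'|\le1$ on $I_j$. Where $H\ne0$ on $I_j$, the compensator of $N$ is at most $(4m_j/t_j)F$. Also, $q_Q\le\min\{1,2p_j^+(Q)/t_j\}$ on $I_j$. So $\int_{I_j}H'h_Q\,\mathrm dM$ has jumps at most 1 and predictable variation at most
$$16m_j\{p_j(Q)/t_j+(p_j^+(Q)/t_j)^2\}.$$

Cut $(0,1]\times(y_j,1]$ into $\lceil m_j\rceil$ vertical strips of equal $F$-mass, and also into $\lceil m_j\rceil$ horizontal strips of equal $F$-mass. This grid has at most $(m_j+2)^4$ rectangles. By (7) and a union bound, (10) holds for all of them outside an event of probability $\frac12e^{-\lambda\ell_j}$.

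For a strip $E$, the integral of $|H'|(\mathrm I_E+q_E)$ over $I_j$ against the compensator is at most 12. By (7), its integral against $N$ is at most $K\lambda\ell_j$ for every $E$, outside an event of probability $\frac12e^{-\lambda\ell_j}$.

Any $Q\cap\{y>y_j\}$ contains a grid rectangle $Q'$, possibly empty, such that the difference is covered by four strips. On $I_j$, $|h_Q-h_{Q'}|$ is at most the sum of $\mathrm I_E+q_E$ over these strips. Replacing $Q$ by $Q'$ therefore costs at most $K(t_j/m_j)\lambda\ell_j=Kt_jb_j^2$. Finally, $e^{-\lambda\ell_j}\le e^{-\lambda}/m_j$. ■

Let $j^*$ be the first index with $m_j\le10^8\lambda^2$, and put $T=y_{j^*}$ and $t^*=t_{j^*}$. Then $j^*\le J$ and
$$t^*\le\bar a\,m_{j^*}^{3/4}\le K\lambda^{3/2}\bar a.\tag{11}$$
Take any numbers $\kappa_j\in[1,\ell_j]$ with $\sum_{j\le J}e^{-\kappa_j}\le2$; the choice $\kappa_j=\ell_j$ is allowed. Put $\epsilon_j=6(\lambda\kappa_j/m_j)^{1/2}$. For $j<j^*$ we have $\epsilon_j\le\min(6b_j,1/10)$.

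**Lemma 3** *With probability at least $1-22e^{-\lambda}$, for all $j<j^*$ and $s\le y_{j+1}$,*
$$\Big|\frac{V(s)}{n\overline L(s)}-1\Big|\le\epsilon_j,\qquad \Big|\frac{\widehat S(s)}{S(s)}-1\Big|\le\epsilon_j,\qquad |R(s)-1|\le3\epsilon_j .$$

**Proof.** Fix $j<j^*$. The process $V(s^+)/(n\overline L(s))$ is a martingale, and $V(y_{j+1})$ is binomial with mean $m_j/2$. By the inequalities of Doob and Chernoff, the first bound fails with probability at most $2\exp(-m_j\epsilon_j^2/6)$.

By (8), $1-\widehat S(y)/S(y)=\int_{s\le y}R\,\mathrm dM/(n\overline L)$ for $y\le Z_{(n)}$. Insert the factor $\mathrm I(R\le2,V\le2n\overline L)$ in this integral. On $[0,y_{j+1}]$, the resulting martingale has jumps at most $4/m_j$. Its predictable variation is at most $16/m_j$, because $\mathrm ds/S\le\mathrm dL/\overline L$. By (7), it leaves $[-\epsilon_j,\epsilon_j]$ with probability at most $2\exp(-m_j\epsilon_j^2/36)$.

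Suppose that neither failure occurs. The inserted factor then equals 1 up to and including the first time at which $|\widehat S/S-1|\ge1/2$. So there is no such time in $[0,y_{j+1}]$, and the second bound holds. The third bound follows from the first two. The total failure probability is at most
$$4\sum_je^{-\lambda\kappa_j}\le4e^{1-\lambda}\sum_je^{-\kappa_j}\le22e^{-\lambda}.\qquad■$$

**Proof of Proposition 1.**
For each $j<j^*$, apply Lemma 2 with $H=\mathrm I(V\le2n\overline L)$ and with
$$H=\frac{R-1}{3\epsilon_j}\,\mathrm I(|R-1|\le3\epsilon_j,\ V\le2n\overline L).$$
Let $\Omega_\lambda$ be the intersection of these events with that of Lemma 3. Its probability is at least $1-Ke^{-\lambda}$, and we work on it. Put
$$W=\frac1{n\overline L(Z_{(n)})},\qquad \mathcal E=\lambda^4(1+W)\bar a .$$

Since $|h_Q|\le1$, the part of $\alpha(Q)$ that comes from $s>T$ is bounded in absolute value by
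$$\frac1n\sum_{Z_i>T}\Big\{\frac{S(Z_i)}{\overline L(Z_i)}+\int_T^{Z_i}\frac{\mathrm ds}{\overline L(s)}\Big\}\le t^*V(T)W\le K\mathcal E .$$
Together with (9) and (10), this gives, for all rectangles,
$$|\alpha(Q)|\le K\sum_{j<j^*}\Big(\sqrt{t_jp_j(Q)}+p_j^+(Q)\Big)b_j+K\mathcal E.\tag{12}$$

On $\Omega_\lambda$ we have $Z_{(n)}\ge T$. For $y\le T$, Lemma 1 gives $r_n(x,y)=\int(R-1)h_Q\,\mathrm dM/(n\overline G)$, with $Q=(0,x]\times(0,y]$. Hence
$$|r_n(x,y)|\le K\sum_{j<j^*}\epsilon_jt_j(b_j+b_j^2)\le K\lambda\bar a .$$
For $y>T$, let $Q=(0,x]\times(T,y]$. Then $r_n(x,y)=r_n(x,T)+\widehat F(Q)-F(Q)-\alpha(Q)$. Here $\widehat F(Q)\le\widehat S(T)\le2t^*$ and $F(Q)\le t^*$. In (12), $p_j(Q)=0$ and $p_j^+(Q)\le t^*$. By (9) and (11),
$$\sup_{x,y}|r_n(x,y)|\le K\mathcal E\quad\text{on }\Omega_\lambda.\tag{13}$$

The $\overline L(Z_i)$ are uniform, so $P[W>w]\le1/w$. Taking $\lambda=\log z$ completes the proof. ■

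**Proof of Theorem 1.**
**1.** Write $\hat u=\widehat F_1^{-1}(u)$, $\hat v=\widehat F_2^{-1}(v)\wedge1$ and $\zeta(x)=\widehat F_1(x)-x$. With the derivatives evaluated at $(u,v)$,
$$\begin{aligned}r_n^*(u,v)={}&r_n(\hat u,\hat v)-\dot{\mathbb C}_2\,r_n(1,\hat v)+\dot{\mathbb C}_1\{\hat u-u+\zeta(u)\}+\dot{\mathbb C}_2\{\widehat F_2(\hat v)-v\}\\&+\{\alpha(\hat u,v)-\alpha(u,v)\}+\{\alpha(\hat u,\hat v)-\alpha(\hat u,v)\}-\dot{\mathbb C}_2\{\alpha(1,\hat v)-\alpha(1,v)\}+\Gamma,\end{aligned}\tag{14}$$
where
$$\Gamma=\mathbb C(\hat u,\hat v)-\mathbb C(u,v)-\dot{\mathbb C}_1\cdot(\hat u-u)-\dot{\mathbb C}_2\cdot(\hat v-v).$$
The derivatives lie in $[0,1]$, so (13) covers the first two terms.

*The covariate direction.* Apply (7) to the martingale $\zeta(x)/(1-x)$ on $[0,2^{-i}]$, for $1\le i\le J+1$. Outside an event of probability $2e^{-\lambda i}$, we get $|\zeta|\le K\lambda i2^{-i/2}n^{-1/2}$ on that interval. The same holds near 1. Apply also Bernstein's inequality to the increments of $\zeta$ on the grid $\{k/n\}$. After removing from $\Omega_\lambda$ an event of probability at most $Ke^{-\lambda}$, we have, for all $x,x'$,
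$$|\zeta(x)|\le K\lambda n^{-1/2}\{\min(x,1-x)+1/n\}^{2/5},\qquad |\zeta(x)-\zeta(x')|\le K\{|x-x'|^{1/2}b_0+b_0^2\}.$$

Put $z_1=\min(\hat u,1-\hat u)$ and $d_1=|\hat u-u|$. Since $|\widehat F_1(\hat u)-u|\le1/n$,
$$d_1\le K\lambda n^{-1/2}(z_1+1/n)^{2/5},\qquad |\hat u-u+\zeta(u)|\le K\lambda a_0.\tag{15}$$

Let $Q=(u\wedge\hat u,u\vee\hat u]\times(0,v]$. We claim that $p_j^+(Q)\le Kd_1\min(1,t_j/z_1)$. The bound by $d_1$ is clear. The other bound follows from (A2) if $d_1\le z_1/2$, and from $p_j^+\le t_j$ otherwise. As $t_j\ge1/n$, (15) gives $p_j^+(Q)\le K\lambda n^{-1/2}t_j^{2/5}$. The $j$th term of (12) is then at most
$$K\lambda\,n^{-1/4}t_j^{7/10}\ell_j^{1/2}m_j^{-1/2}\le K\lambda\,2^{-j/40}a_j^{7/10}a_0^{3/10}.$$
Summing over $j$ gives $|\alpha(\hat u,v)-\alpha(u,v)|\le K\mathcal E$.

*The lifetime direction.* Put $d_2=|\hat v-v|$. There are two cases.

(a) Suppose that $v\vee\hat v\in I_j$ with $j<j^*$. Then $\widehat S(\hat v)\le1-v\le\widehat S(\hat v^-)$. By Lemma 3, both $1-v$ and $1-\hat v$ are at most $2t_j$, and
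$$d_2\le\epsilon_j(1-\hat v)\le2\epsilon_jt_j.\tag{16}$$
Also, $|\widehat F_2(\hat v)-v|$ is at most the jump of $\widehat F_2$ at $\hat v$, which is at most $4t_j/m_j\le4\bar a$.

(b) Suppose that $v\vee\hat v>T$, and set $j=j^*$. If $\hat v>T$, then $1-v<\widehat S(T)\le1.1t^*$. If $\hat v\le T<v$, then $0.9(1-\hat v)\le\widehat S(\hat v)\le1-v<t^*$. Either way, $1-v$, $1-\hat v$ and $\widehat S(\hat v)$ are at most $2t^*$. Hence so are $d_2$ and $|\widehat F_2(\hat v)-v|$.

In both cases, let $Q=(0,x]\times(v\wedge\hat v,v\vee\hat v]$, for any $x$. Only indices $i\le j$ contribute to the sum in (12), and $p_i^+(Q)\le d_2\le2t_j$. If $p_i(Q)>0$, then $t_{i+1}\le2t_j$, so $t_i\le4t_j$. By (9),
$$|\alpha(Q)|\le K\sqrt{t_jd_2}\,b_j+K\mathcal E .$$
In case (a), the first term is at most $K\lambda a_j\kappa_j^{1/4}$, by (16). In case (b), it is at most $K\mathcal E$, by (11).

*The term $\Gamma$.* With $z_2=\min(\hat v,1-\hat v)$,
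$$|\Gamma|\le K\sum_{k=1}^2\min(d_k,d_k^2/z_k).$$
Indeed, a coordinate with $d_k>z_k/2$ is handled by the Lipschitz property of $\mathbb C$. The remaining coordinates are handled by Taylor's formula, since (A2) gives $|\ddot{\mathbb C}_{kl}|\le K(z_kz_l)^{-1/2}$ along the segment.

By (15), the term $k=1$ is at most $K\lambda^2n^{-4/5}\le K\mathcal E$. In case (b), the term $k=2$ is at most $2t^*$. In case (a) with $\hat v\ge1/2$, it is at most $2\epsilon_j^2t_j\le K\lambda\bar a$. In case (a) with $\hat v<1/2$, (9), (12) and (13) give
$$d_2\le|\widehat F_2(\hat v)-v|+|r_n(1,\hat v)|+|\alpha(1,\hat v)|\le K(\hat v\lambda\bar a)^{1/2}+K\mathcal E,$$
so that $\min(d_2,d_2^2/\hat v)\le K\mathcal E$. Thus $|\Gamma|\le K\mathcal E$.

*Conclusion.* By (14), with probability at least $1-Ke^{-\lambda}$, all $(u,v)\in(0,1)^2$ satisfy
$$|r_n^*(u,v)|\le K\lambda^4(1+W)\bar a+K\lambda\sum_{j<j^*}a_j\kappa_j^{1/4}\,\mathrm I(v\vee\hat v\in I_j).\tag{17}$$
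Choose $\kappa_j=\min\{(\rho_n/a_j)^4,\ell_j\}$. By (4) and (5), $\kappa_j\ge1$ and $\sum_je^{-\kappa_j}\le3/e$. Then (17) gives $\|r_n^*\|\le K\lambda^4(1+W)\rho_n$.

The tail bound follows with $\lambda=\log z$. For the almost sure bound, take $\lambda=2\log n$ and use the Borel–Cantelli lemma. The same lemma gives $\overline L(Z_i)\ge1/(i\log^2i)$ for all large $i$, so $W=\mathcal O(\log^2n)$ a.s.

**2.** Let $u\uparrow1$. By (A2), the functions $\dot{\mathbb C}_2(u,\cdot)$ are locally equi-Lipschitz. As $\mathbb C(u,v)\to v$, it follows that $\dot{\mathbb C}_2(u,v)\to1$. So $\chi_i^*(u,v)\to0$ and $r_n^*(u,v)\to\widehat F_2(\hat v)-v$.

For $v$ in the interval $(\widehat F_2(Z_{(n)}^-),1)$, the value $\widehat F_2(\hat v)$ is constant and equal to one of the endpoints. On the event of Lemma 3, therefore,
$$\|r_n^*\|\ge\widehat S(Z_{(n)}^-)=\frac1{n\{1-\widehat G(Z_{(n)}^-)\}}\ge\frac{R(T)}{n\overline G(T)}\ge\frac{t^*}{2m_{j^*}}\ge\frac{t_J}{K\lambda^2}.\qquad■$$

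**Proof of Theorem 2.**
We use the scale on which the margins under $P_0$ are uniform, and write $\Theta_0$ for $\Theta_{P_0}$. Let $D$ be a sufficiently large absolute constant. Call an index $j\le J$ *final* if $m_j\le D$. Call it *active* if it is not final and $t_{j+1}\le0.9\,t_j$. Define $\rho'$ by (4) with the sum restricted to the active indices, and put $\rho'=0$ if there are none.

*Step 1: reduction to active and final indices.* We show that
$$\rho_n\le K\max(\rho',t_J).\tag{18}$$
There are at most $1+\log_2D$ final indices, and they satisfy $a_j\le t_j\le Dt_J$. If $j$ is neither final nor active, then
$$a_{j+1}/a_j\ge0.9\cdot2^{3/4}(\ell_{j+1}/\ell_j)^{1/2}\ge1.4 .$$

Let $B=\max(\rho',Dt_J)$. Given $j$, let $j'=j+i$ be the first active or final index with $j'\ge j$. Then $(B/a_{j'})^4\ge1$, and for $K\ge1$,
$$(KB/a_j)^4\ge K^43^i(B/a_{j'})^4\ge(B/a_{j'})^4+K^43^i-1 .$$
Hence
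$$\sum_je^{-(KB/a_j)^4}\le(2+\log_2D)\sum_{i\ge0}e^{1-K^43^i}.$$
This is at most $e^{-1}$ for large $K$, which proves (18).

*Step 2: changing the lifetime distribution on one interval.* Fix a smooth function $\omega$ supported in $(0,1)$, equal to 1 on $[1/4,3/4]$, with $|\omega'|\le5$. For an active $j$ and $\kappa\in[1,\ell_j]$, put $d=t_j-t_{j+1}$ and $\eta=(\kappa/m_j)^{1/2}/100$. Let $P_{j,\kappa}$ be obtained from $P_0$ by giving $Y$ the quantile function
$$\psi(v)=v+\eta d\,\omega\big((v-y_j)/d\big).$$
The density of $Y$ is within $8\eta$ of 1, and its distribution function is unchanged outside $I_j$. So $P_{j,\kappa}\in\mathcal P$.

The likelihood ratio of one observation is within $8\eta$ of 1, and it equals 1 unless $Z\in I_j$. Since $nP_0[Z\in I_j]=m_j/2$, the likelihood ratios $\Lambda_{j,\kappa}$ of the sample satisfy
$$E_0\Lambda_{j,\kappa}^2\le e^{0.0032\kappa},\qquad E_0[\Lambda_{j,\kappa}\Lambda_{j',\kappa'}]=1\quad(j\ne j').\tag{19}$$

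Let $I_j'$ be the closed middle half of $I_j$. We claim that, for an absolute constant $c_1>0$,
$$P_{j,\kappa}\Big[\sup_{v\in I_j'}\big|(\Theta_{P_{j,\kappa}}-\Theta_0)(\tfrac12,v)\big|\ge c_1a_j\kappa^{1/4}\Big]\ge0.9.\tag{20}$$
Under independence, (3) reduces to
$$\{\mathrm I(X_i\le u)-u\}\big\{\delta_i\mathrm I(Z_i\le\psi(v))/\overline G(Z_i)-v\big\}.$$
For $v\in I_j'$, the difference in (20) is therefore
$$\frac12\sum_{i=1}^n\frac{\sigma_i\,\delta_i\,\mathrm I(v<Z_i\le v+\eta d)}{n\overline G(Z_i)},\qquad \sigma_i=2\,\mathrm I(X_i\le\tfrac12)-1 .$$
The $\sigma_i$ are independent symmetric signs, independent of all the $(Z_i,\delta_i)$.

The interval $I_j'$ contains $\lfloor1/(2\eta)\rfloor$ disjoint windows of length $\eta d$. This number lies between $m_j^{1/3}$ and $50m_j^{1/2}$. By (6) and $d\ge t_j/10$, the number of uncensored observations in a window is binomial with mean at least
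$$\nu=\eta m_j/40=(\kappa m_j)^{1/2}/4000 .$$
For large $D$, Chernoff's bound shows that every window holds at least $\nu/2$ of them, with probability at least 0.95.

Condition on $(Z_i,\delta_i)_{i\le n}$ in this event. The window sums are then independent. By (6), their weights are within a factor 2 of each other, and their standard deviations are at least $c\,\nu^{1/2}t_j/m_j$. By the Berry–Esseen theorem, each sum exceeds $\frac12(\log m_j)^{1/2}$ standard deviations with probability at least $m_j^{-1/7}-Km_j^{-1/4}$, for large $D$. With $m_j^{1/3}$ or more windows, at least one does so with probability at least 0.95. This proves (20).

*Step 3: mixing over the intervals.* Suppose that $\rho'>0$. For active $j$, put $k_j=(\rho'/a_j)^4\ge1$, so that $\sum e^{1-k_j}=1$. The indices with $k_j>\ell_j$ contribute at most $\sum1/m_j\le2/D\le1/2$ to this sum, and we discard them. Give the others probabilities $\pi_j$ proportional to $e^{-k_j}$, so that $\pi_j\le2e^{1-k_j}$.

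By (19) and the inequality $e^{\theta k}-1\le\theta e^k$ for $0\le\theta\le1$,
$$E_0\Big(\sum_j\pi_j\Lambda_{j,k_j}-1\Big)^2\le\sum_j\pi_j^2\big(e^{0.0032k_j}-1\big)\le2e\cdot0.0032<0.02 .$$
So the mixture of the sample laws under the $P_{j,k_j}$ is within total variation distance 0.1 of the sample law under $P_0$. For each component, the separation in (20) equals $c_1\rho'$.

Suppose that $P[\|\widetilde{\mathbb C}-\Theta_P\|\ge c_1\rho'/2]<0.1$ for all $P\in\mathcal P$. The event $\{\|\widetilde{\mathbb C}-\Theta_0\|<c_1\rho'/2\}$ then has probability above 0.9 under $P_0$. By (20), it has probability at most 0.2 under each $P_{j,k_j}$. This contradicts the total variation bound. Hence part 1 holds with $\rho'$ in place of $\rho_n$.

*Step 4: changing the copula beyond the data.* Let $t=t_{J+2}\ge t_J/4$. Fix a smooth function $g$ supported in $(0,1)$, and points $s_1,s_2\in(0,1)$, such that
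$$g(s_1)=1,\quad g'(s_1)=0,\qquad g(s_2)=0,\quad s_2g'(s_2)=1 .$$
Let $P'$ be obtained from $P_0$ by giving $(X,Y)$ the copula $uv+\Delta(u,v)$, where
$$\Delta(u,v)=c_2\,t\,u(1-u)\,g\big((1-v)/t\big).$$
The derivatives $\ddot\Delta_{11}$, $\ddot\Delta_{12}$ and $(1-v)\ddot\Delta_{22}$ are bounded by $Kc_2$. So $P'\in\mathcal P$ for a small absolute constant $c_2>0$.

The event $\Omega'=\{Z_{(n)}\le1-t\}$ has probability at least $1-m_J/4\ge1/2$. Since $\Delta$ vanishes for $v\le1-t$ and for $v=1$, the sample laws under $P_0$ and $P'$ coincide on $\Omega'$. The measure $M$ is also the same for the two laws on $\Omega'$.

Put $\Xi=\int\mathrm dM/(n\overline L)$. On $\Omega'$, and for $v>1-t$, we have $\alpha(1,v)=(1-v)\Xi$ under both laws. Passing from $P_0$ to $P'$ adds $-\Delta(u,v)\Xi$ to $\alpha(u,v)$. Since $\dot\Delta_1(\frac12,v)=0$,
$$(\Theta_{P'}-\Theta_0)(\tfrac12,1-st)=\tfrac14c_2t\,\{g(s)(1-\Xi)+sg'(s)\Xi\}.$$
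The braces equal $1-\Xi$ at $s_1$ and $\Xi$ at $s_2$. Hence $\|\Theta_{P'}-\Theta_0\|\ge c_2t/8$ on $\Omega'$.

It follows that any estimator has a remainder of at least $c_2t/16$, with probability at least $1/4$, under one of the two laws. Together with Step 3 and (18), this proves part 1.

*Step 5: proof of part 2.* We first localize (17). Let $j$ be active. Take $\kappa_j=1$, $\kappa_i=\ell_i$ for $i\ne j$, and $\lambda$ equal to a large absolute constant. We may assume $D\ge10^8\lambda^2$, so that $j<j^*$ and $\epsilon_j\le1/40$. For $v\in I_j'$, Lemma 3 gives
$$\widehat S(y_{j+1})\le(1+\epsilon_j)t_{j+1}\le1-v,$$
and hence $v\vee\hat v\in I_j$. By (17), there is an absolute constant $K_1\ge c_1$ such that
$$P\Big[\sup_{v\in I_j'}\big|(\widehat{\mathbb C}-\Theta_P)(\tfrac12,v)\big|\le K_1\bar a\Big]\ge0.9\quad\text{for all }P\in\mathcal P.\tag{21}$$
Put $K_2=2K_1/c_1$, and note that $t_J\le2\bar a$.

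Suppose first that $\rho'\ge K_2\bar a$. Then $\rho_n\le K\rho'$ by (18). By (20) and (21), the event $\{\|\widehat{\mathbb C}-\Theta_0\|\ge c_1\rho'/2\}$ has probability at least 0.8 under each component of the mixture in Step 3. Its probability under $P_0$ is thus at least 0.7.

Suppose next that $\rho'<K_2\bar a$. Then $\rho_n\le K\bar a$ by (18). Let $j$ satisfy $a_j=\bar a$, and put $\kappa=K_2^4$.

- If $m_j\le\max(D,e^\kappa)$, then $\bar a\le Kt_J$, and part 2 of Theorem 1 applies.
- Otherwise $\kappa\le\ell_j$. Also, $j$ is active, since Step 1 would give $a_{j+1}>a_j$ if it were not. By (20) and (21), the event $\{\|\widehat{\mathbb C}-\Theta_0\|\ge K_1\bar a\}$ has probability at least 0.8 under $P_{j,\kappa}$. By (19) and the Cauchy–Schwarz inequality, its probability under $P_0$ is at least $0.64e^{-\kappa}$. ■

**Proof of Corollary 1.**
For any law, put $\gamma_j=t_j^42^{3j}=\overline F_2(y_j)/\overline G(y_j)^3$, so that
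$$a_j^4=n^{-3}\gamma_j\ell_j^2 .$$
In the Koziol–Green model, $t_j=2^{-j/(1+\beta)}$ and $\gamma_j=2^{j(3\beta-1)/(1+\beta)}$.

If $\beta<1/3$, then $\sum_ja_j^4\asymp a_0^4$. If $\beta>1/3$, then $\sum_ja_j^4\asymp a_J^4\asymp t_J^4$. In both cases (5) gives the result.

If $\beta=1/3$, then $\bar a=a_0$ and $a_j\ge a_0/2$ for $j\le J/2$. By (4) and (5), $\rho_n\asymp a_0(\log J)^{1/4}$. ■

**Proof of Corollary 2.**
The functions $\overline F_2$ and $\overline G$ change by a factor of at most 2 on each $I_j$. So each condition can be checked at the points $y_j$.

**1.** The condition says that $\gamma_j$ grows at most polynomially in $j$. It is sufficient by (5) and part 1 of Theorem 1. Conversely, the stated rate and part 2 of Theorem 1, with $n=2^J$, give $t_J=\mathcal O(2^{-3J/4}J^{\alpha^*})$. Hence $\gamma_J=\mathcal O(J^{4\alpha^*})$.

**2.** Put $\theta_j=t_j^22^j=\overline F_2(y_j)/\overline G(y_j)$. If $\theta_j\to0$, then (5) gives
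$$n^2\rho_n^4\le\sum_{j\le J}\theta_j^2\ell_j^2/m_j\to0,$$
and part 1 of Theorem 1 applies. Conversely, if $\|r_n^*\|=o_P(n^{-1/2})$, part 2 of Theorem 1 gives $t_J=o(2^{-J/2})$, that is, $\theta_J\to0$.

**3.** Since $\int_{I_j}\mathrm dL/\overline L=\log2$, the integral is finite for some $K$ if and only if $\sum_je^{-K/\gamma_j}<\infty$ for some $K$. In that case the sum is at most $e^{-1}$ for large $K$, by dominated convergence. We always have $\rho_n\ge a_0\asymp n^{-3/4}(\log n)^{1/2}$. By (4), $\rho_n^4\le Ka_0^4$ if and only if
$$\sum_{j\le J}\exp\{-K\ell_0^2/(\gamma_j\ell_j^2)\}\le e^{-1}.$$
Sufficiency follows from $\ell_j\le\ell_0$. Necessity follows from Fatou's lemma, since $\ell_0/\ell_j\to1$ for each fixed $j$ as $n\to\infty$. ■
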